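# A STABILITY ANALYSIS OF PROPORTIONATE AND NATURAL-GRADIENT NLMS ALGORITHMS: DIVERGENCE AT EVERY STEP SIZE AND THE METRICS THAT AVOID IT

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when a normalized least mean square (NLMS) algorithm is stable if its metric depends on the current filter. This class contains the PNLMS and IPNLMS algorithms of echo cancellation. For each of the two, and for every step size in $(0,2)$, we construct a bounded, periodic, persistently exciting signal on which the algorithm diverges exponentially, although it starts from zero and the data are noise-free. For a general smooth metric in dimension at least three, we prove that local stability under all inputs holds exactly when the metric is a Hessian up to a scalar factor. The step size plays no role in this criterion. Two global stability conditions are also given.

## 1. Introduction

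Many adaptive filters descend along a gradient taken in a non-Euclidean metric. They fall into two groups: (i) those with a fixed metric, such as the Natural KLMS algorithm of Takizawa, Yukawa and Richard [1], and (ii) those whose metric is a function of the current filter. The second group contains the proportionate NLMS (PNLMS) algorithm [2], its improved version IPNLMS [3], and the natural-gradient algorithms [4, 5]. For the first group, multiplication by the square root of the metric reduces the analysis to that of an ordinary LMS-type algorithm, as in [1]. In particular, a normalized algorithm with a fixed metric converges on noise-free, persistently exciting data for every step size in $(0,2)$. For the second group, the basic question is whether the same guarantee holds, at least for small step sizes, and for which metrics. To the best of our knowledge, this question has remained open.

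We briefly review what is known. Statistical analyses of proportionate algorithms rely on independence assumptions and on approximations of the gains [2, 6]. Deterministic convergence theorems assume that the fluctuations of the metric are small or summable [7, 8]. The closest work is that of Dallinger and Rupp [9] and Rupp [10], who showed that time-varying matrix step sizes can destroy robustness and reported divergence in worst-case simulations. We go beyond this by proving divergence at every step size, for the gains that the algorithm itself generates and a delay-line input, and by identifying the metrics that avoid it. The classical parameter drift of LMS [11] is a different effect, which needs a disturbance and deficient excitation.

On the positive side, Hessian metrics admit worst-case bounds through Bregman divergences [12, 13, 14]. Their special role in gradient flows is studied in [15, 16, 17], with scalar rescalings used in [16] and Lie brackets in [17]. Related integrability conditions occur in information geometry [18].

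In this paper, we show that no step size makes PNLMS or IPNLMS stable (Theorem 1), and we characterize the stable metrics (Theorem 2). Our tools are the $G$-gradient and the square-root isomorphism of [1], applied to the subspace that the input excites over a short time. They show that the weight error locks onto the line left unexcited. When this line moves slowly around a loop, the error is carried along almost without loss. With a fixed metric it returns to its starting point, whereas with a filter-dependent metric it can return longer. Dragging a vector by repeated projections, and the geometric effect of a slow loop, are ideas from physics [19, 20].

## 2. Preliminaries

An unknown system $\mathbf w^*\in\mathbb R^L$ is observed through input vectors $\mathbf u_n\in\mathbb R^L$ and noise-free outputs $d_n=\mathbf u_n^{\sf T}\mathbf w^*$. For a filter $\mathbf w_n$, the weight error is $\mathbf v_n:=\mathbf w_n-\mathbf w^*$, and the output error is $e_n:=d_n-\mathbf u_n^{\sf T}\mathbf w_n=-\mathbf u_n^{\sf T}\mathbf v_n$. Taps are indexed by $0,\dots,L-1$. A scalar *signal* $(u_n)_{n\in\mathbb Z}$ generates the delay-line input $\mathbf u_n=[u_n,\dots,u_{n-L+1}]^{\sf T}$. A bounded input is *persistently exciting* if $\sum_{k=n}^{n+m}\mathbf u_k\mathbf u_k^{\sf T}\succeq cI$ for some $m,c>0$ and all $n$.

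We write $\|\cdot\|$ for the Euclidean norm. For positive definite $G$, we put $\langle\mathbf x,\mathbf y\rangle_G:=\mathbf x^{\sf T}G\mathbf y$ and denote the induced norm by $\|\cdot\|_G$. We use the following case of the Chow–Rashevskii theorem, which goes back to Carathéodory (see [21]).

**Fact 1.** *Let $\theta$ be a smooth one-form on an open subset of $\mathbb R^m$, with $\theta\wedge d\theta\ne0$ at a point $y$. Every neighborhood $U$ of $y$ contains a neighborhood whose points can all be joined to $y$, within $U$, by piecewise smooth curves along which $\theta$ vanishes.*

## 3. The natural-gradient NLMS algorithm

Let $G(\mathbf w)$ be a positive definite matrix for each $\mathbf w$, and let $G_n:=G(\mathbf w_n)$. The $G_n$-gradient [1] of $e_n^2$ is $-2e_nG_n^{-1}\mathbf u_n$. Normalized descent along it gives

$$\mathbf w_{n+1}=\mathbf w_n+\frac{\eta e_n}{q_n}G_n^{-1}\mathbf u_n,\qquad q_n:=\mathbf u_n^{\sf T}G_n^{-1}\mathbf u_n+\delta,\tag{1}$$

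where $\eta\in(0,2)$ and $\delta\ge0$. Steps with $\mathbf u_n=\mathbf 0$ are skipped. The increment $\boldsymbol\Delta_n:=\mathbf w_{n+1}-\mathbf w_n$ satisfies

$$\langle\mathbf v_n,\boldsymbol\Delta_n\rangle_{G_n}=-\frac{\eta e_n^2}{q_n},\qquad \|\boldsymbol\Delta_n\|_{G_n}^2\le\frac{\eta^2e_n^2}{q_n}\le\eta^2\|\mathbf v_n\|_{G_n}^2.\tag{2}$$

The proportionate algorithms take $G^{-1}=\operatorname{diag}(g_0,\dots,g_{L-1})/Z$, where

$$\text{PNLMS:}\quad g_i=\max\{|w_i|,\ \rho\max(\|\mathbf w\|_\infty,\epsilon)\},\qquad Z=\textstyle\sum_jg_j,\tag{3}$$

$$\text{IPNLMS:}\quad g_i=|w_i|+\beta(\|\mathbf w\|_1+\epsilon),\qquad Z=\|\mathbf w\|_1+\epsilon.\tag{4}$$

Here $0<\rho<1$ (typically $\rho=0.01$) and $\beta,\epsilon>0$. These are the rules of [2, 3], up to a renaming of parameters and a constant factor that can be absorbed into $\delta$.

## 4. Stability analysis

### 4.1. Key idea and assumptions

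Regard the metric as a function of the weight error, $G[\mathbf v]:=G(\mathbf w^*+\mathbf v)$.

**Assumption 1.** *There is $C_0$ such that, for all nonzero $\mathbf v,\mathbf v'$,*
$$C_0^{-1}I\preceq G[\mathbf v]\preceq C_0I,\qquad \|G[\mathbf v]-G[\mathbf v']\|\le C_0\|\mathbf v-\mathbf v'\|/\|\mathbf v\|.$$

For $s>0$, the rescaled errors $\mathbf v_n/s$ obey the same recursion with the metric $\mathbf v\mapsto G[s\mathbf v]$. This metric satisfies Assumption 1 with the same constant.

The metrics (3) and (4) satisfy Assumption 1, uniformly for $\mathbf w^*$ in a bounded set. Indeed, they are bounded above and below, and they are locally Lipschitz and homogeneous of degree zero in $(\mathbf w,\epsilon)\ne\mathbf 0$, $\epsilon\ge0$. It remains to note that $\|\mathbf v\|\le(1+\|\mathbf w^*\|/\epsilon)\|(\mathbf w,\epsilon)\|$. By homogeneity,

$$G[s\mathbf v]\to G^\infty[\mathbf v]\quad(s\to\infty)\tag{5}$$

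locally uniformly in $\mathbf v\ne\mathbf 0$, where $G^\infty$ is the metric with $\mathbf w^*=\mathbf 0$ and $\epsilon=0$.

Let $\boldsymbol\ell:[0,1]\to\mathbb R^L\setminus\{\mathbf 0\}$ be a Lipschitz path, and let $\mathcal M(t):=\operatorname{span}\{\boldsymbol\ell(t)\}$. For large $N$, we consider inputs $\mathbf u_0,\dots,\mathbf u_{N-1}$ that excite every direction except $\mathcal M(n/N)$.

**Assumption 2.** *There is $C_1$, independent of $N$, such that $\|\mathbf u_n\|\le C_1$ and $|\mathbf u_n^{\sf T}\boldsymbol\ell(n/N)|\le C_1/N$. Moreover, every block $[\mathbf u_n,\dots,\mathbf u_{n+L-2}]$ has smallest singular value at least $1/C_1$.*

To see the effect of such inputs, freeze the metric $G$ and the line $\mathcal M$. Let $\bar{\mathbf u}_0,\dots,\bar{\mathbf u}_{L-2}$ be a basis of $\mathcal M^\perp$. Following [1], put $\tilde{\mathbf v}=G^{1/2}\mathbf v$ and $\tilde{\mathbf u}_k=G^{-1/2}\bar{\mathbf u}_k$. Then (1) becomes

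$$\tilde{\mathbf v}_{k+1}=\Big(I-\frac{\eta\,\tilde{\mathbf u}_k\tilde{\mathbf u}_k^{\sf T}}{\|\tilde{\mathbf u}_k\|^2+\delta}\Big)\tilde{\mathbf v}_k.\tag{6}$$

Each factor is symmetric, fixes the vectors orthogonal to $\tilde{\mathbf u}_k$, and strictly shortens all others. The product over the basis therefore fixes $G^{1/2}\mathcal M$ and has norm less than one on its orthogonal complement.

By compactness, this norm is uniformly less than one when $C_0^{-1}I\preceq G\preceq C_0I$, $\|\bar{\mathbf u}_k\|\le C_1$, and the basis has smallest singular value at least $1/(2C_1)$. Hence there is a multiple $T$ of $L-1$ such that the map $\Pi$ formed by $T$ frozen steps through such bases satisfies

$$\operatorname{dist}(\Pi\mathbf v,\mathcal M)\le\tfrac14\operatorname{dist}(\mathbf v,\mathcal M)\quad\text{for all }\mathbf v.\tag{7}$$

### 4.2. Weight error analysis

Let $a_n:=\operatorname{dist}(\mathbf v_n/\|\mathbf v_n\|,\mathcal M(n/N))$. Constants in this subsection may depend on $L,\eta,\delta,C_0,C_1$ and $\boldsymbol\ell$, but not on $N$.

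**Lemma 1 (Locking).** *Under Assumptions 1 and 2, if $a_0$ and $1/N$ are sufficiently small, then throughout the $N$ steps $\mathbf v_n\ne\mathbf 0$ and*

$$a_n,\quad\frac{|e_n|}{\|\mathbf v_n\|},\quad\frac{\|\boldsymbol\Delta_n\|}{\|\mathbf v_n\|}\ \le\ C\big(2^{-n/T}a_0+1/N\big).\tag{8}$$

*Proof:* Put $\xi:=a_n+1/N$. The assumptions give $|e_n|\le C\xi\|\mathbf v_n\|$ and $\|\boldsymbol\Delta_n\|\le C|e_n|$. Hence $a_{n+1}\le C\xi$ when $\xi$ is small.

Rescale so that $\|\mathbf v_n\|=1$, and apply these bounds $T$ times. For $n\le k\le n+T$, the quantities $a_k$, $e_k$, $\mathbf v_k-\mathbf v_n$ and $G_k-G_n$ are all $O(\xi)$.

Let $\bar{\mathbf u}_k$ be the orthogonal projection of $\mathbf u_k$ onto $\mathcal M(n/N)^\perp$. Then $\bar{\mathbf u}_k=\mathbf u_k+O(1/N)$, so (7) applies to these vectors and the metric $G_n$.

Write the update as $\mathbf v_{k+1}=\mathbf v_k-\mathbf b_k\mathbf u_k^{\sf T}\mathbf v_k$, where $\mathbf b_k=\eta G_k^{-1}\mathbf u_k/q_k$. Replacing $(G_k,\mathbf u_k)$ by $(G_n,\bar{\mathbf u}_k)$ turns $\mathbf b_k$ into $\bar{\mathbf b}_k=\mathbf b_k+O(\xi)$. Since $\mathbf u_k^{\sf T}\mathbf v_k=O(\xi)$,

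$$\mathbf v_{k+1}=(I-\bar{\mathbf b}_k\bar{\mathbf u}_k^{\sf T})\mathbf v_k+O(\xi^2+1/N).$$

Thus $\mathbf v_{n+T}=\Pi\mathbf v_n+O(\xi^2+1/N)$, while $\|\mathbf v_{n+T}\|=1+O(\xi)$. By (7), $a_{n+T}\le a_n/2+C/N$ whenever $\xi$ is below a fixed threshold. Induction gives (8) at multiples of $T$, and the one-step bounds cover the times in between. $\square$

We next find the motion along the line. Call a Lipschitz curve $\mathbf V(t)\ne\mathbf 0$ *horizontal* if $\langle\mathbf V,\mathbf V'\rangle_{G[\mathbf V]}=0$ almost everywhere. The curve $\mathbf V=\sigma\boldsymbol\ell$ with $\sigma>0$ is horizontal exactly when

$$(\log\sigma)'=-\frac{\langle\boldsymbol\ell,\boldsymbol\ell'\rangle_{G[\sigma\boldsymbol\ell]}}{\langle\boldsymbol\ell,\boldsymbol\ell\rangle_{G[\sigma\boldsymbol\ell]}}.\tag{9}$$

By Assumption 1, the right side is bounded and Lipschitz in $\log\sigma$. Each initial value $\sigma(0)=s$ therefore determines a unique solution, and we set $\Phi_{\boldsymbol\ell}(s):=\sigma(1)$. This is an increasing homeomorphism of $(0,\infty)$. Concatenating paths composes these maps, and reversing a path inverts its map.

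**Lemma 2 (Transport).** *Let $N\to\infty$, with inputs satisfying Assumption 2. Suppose that the $N$-th run uses a metric $G^{(N)}$ satisfying Assumption 1 with a fixed $C_0$. Suppose also that $G^{(N)}\to G$ locally uniformly away from $\mathbf 0$, and that $\mathbf v_0\to s\boldsymbol\ell(0)$ with $s>0$. Then*
$$\max_{n\le N}\|\mathbf v_n-\mathbf V(n/N)\|\to0,$$
*where $\mathbf V=\sigma\boldsymbol\ell$ is the horizontal curve for $G$ with $\sigma(0)=s$.*

*Proof:* We have $a_0\to0$. By (8), the relative increments are uniformly small and have a bounded sum. All $\mathbf v_n$ therefore lie in a fixed compact set that excludes $\mathbf 0$.

The polygon $\mathbf V_N$ with $\mathbf V_N(n/N)=\mathbf v_n$ has bounded total variation, and
$$\|\mathbf V_N(t)-\mathbf V_N(t')\|\le C(|t-t'|+a_0).$$
Every subsequence thus has a further subsequence converging uniformly to a Lipschitz curve $\bar{\mathbf V}$. This curve starts at $s\boldsymbol\ell(0)$, never vanishes, and satisfies $\bar{\mathbf V}(t)\in\mathcal M(t)$.

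By (2) and (8), for each $t$,

$$\sum_{n<tN}\langle\mathbf v_n,\boldsymbol\Delta_n\rangle_{G_n}=O(a_0^2+1/N)\to0.$$

The step function with values $G_n\mathbf v_n$ converges uniformly to the Lipschitz function $\mathbf h:=G[\bar{\mathbf V}]\bar{\mathbf V}$. Because the variation is bounded, the sum equals $\int_0^t\mathbf h^{\sf T}d\mathbf V_N+o(1)$. Integration by parts shows that this tends to $\int_0^t\mathbf h^{\sf T}d\bar{\mathbf V}$. Hence $\bar{\mathbf V}$ is horizontal, and $\bar{\mathbf V}=\mathbf V$ by uniqueness in (9). $\square$

The limit does not involve $\eta$ or $\delta$, so a small step size cannot remove its effect.

### 4.3. Divergence of the proportionate algorithms

Let $L\ge8$, and consider either (4) or (3) with $\rho\le1/2$. We first describe paths that a scalar signal can realize, and then find an expanding loop among them.

**Admissible paths.** For $\mathbf p\in\mathbb R^4$, put $p(z):=\sum_{i=0}^3p_iz^i$ and

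$$\iota(\mathbf p):=[p_0,p_1,p_2,p_3,0,\dots,0,p_3,p_2,p_1,p_0]^{\sf T}\in\mathbb R^L.$$

Let $\mathcal C$ be the open cone of those $\mathbf p$ for which $p_0>0$ and $p(z)\ne0$ on $|z|\le1$. For $\mathbf p\in\mathcal C$, the function $z^{L-1}p(1/z)/p(z)$ is a Blaschke product of degree $L-1$. It equals $1$ at $z=1$, and it equals $-1$ at $L-1$ distinct points of the unit circle.

The polynomial with coefficient vector $\iota(\mathbf p)$ is $p(z)+z^{L-1}p(1/z)$. Its zeros are therefore simple and of the form $e^{\mathrm i\omega_j}$, with $0<\omega_1<\dots<\omega_{L-1}<2\pi$. The $\omega_j$ depend smoothly on $\mathbf p$, and $\omega_{L-j}=2\pi-\omega_j$.

Let $\boldsymbol\ell(t)=\iota(\mathbf p(t))$ for a closed Lipschitz path in $\mathcal C$, extended periodically. For even $N$, choose $c_j\in[-\pi,\pi]$ such that $c_{L-j}=-c_j$ and $c_j+\sum_{k=1}^N\omega_j(k/N)\in2\pi\mathbb Z$. Define

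$$u_n:=\frac1L\sum_{j=1}^{L-1}e^{\mathrm i\phi_j(n)},\qquad\phi_j(0)=0,\quad\phi_j(n)-\phi_j(n-1)=\omega_j(n/N)+\frac{c_j}N.\tag{10}$$

This sum of slowly swept tones is real, has period $N$, and satisfies $|u_n|\le1$. With $\omega_j=\omega_j(n/N)$, the $(m,k)$ entry of $[\mathbf u_n,\dots,\mathbf u_{n+L-2}]$ is

$$u_{n+k-m}=\frac1L\sum_je^{-\mathrm im\omega_j}\,e^{\mathrm i\phi_j(n)}\,e^{\mathrm ik\omega_j}+O(1/N).$$

Up to the factor $1/L$, the main term is a product of two Vandermonde matrices with a unitary diagonal matrix between them. The nodes are uniformly separated, so its smallest singular value is bounded below. Its columns are orthogonal to $\boldsymbol\ell(n/N)$. Thus Assumption 2 holds for large $N$.

Let $R:=N^{-1}\sum_{n<N}\mathbf u_n\mathbf u_n^{\sf T}$ be the autocorrelation matrix. Summing over blocks gives, for unit vectors $\mathbf y$,

$$\mathbf y^{\sf T}R\mathbf y\ge c\int_0^1\operatorname{dist}(\mathbf y,\mathcal M(t))^2dt-O(1/N).$$

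If $\mathcal M(t)$ is not constant, then $R\succeq c_0I$ for large $N$, where $c_0>0$ depends only on the path.

**The unknown system.** Let $b(z):=1.05z-0.55z^3$. Then

$$b(e^{\mathrm i\omega})=(0.5+2.2\sin^2\omega)\cos\omega+\mathrm i\,(2.2\sin^2\omega-0.6)\sin\omega.$$

The only real values of $b$ on the unit circle are $\pm0.5$ and $\pm\sqrt{0.88}$. For real $|t|\le1$, the polynomial $1+tb(z)$ therefore has no zero on the circle. By continuity from $t=0$, it has none inside.

Since $\mathcal C$ is open, we can choose $\tau\in(0,1/2)$, with $\tau<\rho$ in the case of PNLMS, such that $\mathcal C$ contains the segment between

$$\mathbf p^\pm:=(1,\ \pm1.05,\ \pm\tau,\ \mp0.55).$$

Fix $A\ge\epsilon$, and take $\mathbf w^*=\mathbf w^\circ:=-A\,\iota(\mathbf p^-)$. The zero filter then has weight error $A\,\iota(\mathbf p^-)$.

A curve $\iota(\mathbf p(t))$ is horizontal exactly when the form

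$$\theta:=\sum_{i=0}^3\frac{p_i\,dp_i}{g_i(\mathbf w^\circ+\iota(\mathbf p))}$$

vanishes along $\mathbf p(t)$. In that case we also call $\mathbf p(t)$ horizontal.

**Lemma 3 (Accessibility).** *Any two points of the ray $\{\sigma\mathbf p^+:\sigma>0\}$ are joined by a horizontal curve in $\mathcal C$. The same holds for $G^\infty$, that is, for $A=\epsilon=0$.*

*Proof:* At $\mathbf p=\sigma\mathbf p^+$, the filter has $w_0=\sigma-A$ and $w_i=(\sigma+A)p_i^+$ for $i=1,2,3$. Restrict $\theta$ to the slice $p_0=\sigma$ near this point, and use the coordinates $x_i=|w_i|$, $i=1,2,3$. The restriction is smooth and equals $\sum_{i=1}^3|p_i|\,dx_i/g_i$, where $|p_i|=x_i-|w_i^\circ|$.

For PNLMS, $x_1=\|\mathbf w\|_\infty>\epsilon$ and $x_2<\rho x_1<x_3$. Hence $(g_1,g_2,g_3)=(x_1,\rho x_1,x_3)$, and

$$\theta\wedge d\theta=-\frac{|p_2p_3|}{\rho x_1^2x_3}\,dx_1\wedge dx_2\wedge dx_3\ne0.$$

For IPNLMS, $g_i=x_i+f$, where $f=\beta(\|\mathbf w\|_1+\epsilon)>0$ and $df=2\beta(dx_1+dx_2+dx_3)$. Hence
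$$d\theta=-df\wedge\sum_i|p_i|\,dx_i/g_i^2.$$
So $\theta\wedge d\theta$ is a nonzero multiple of the determinant with columns $(1,\ |p_i|/g_i,\ |p_i|/g_i^2)^{\sf T}$.

At our point, $|p_i|=x_i\sigma/(\sigma+A)$. Rescaling rows and columns turns the columns into $((x_i+f)^2,\ x_i(x_i+f),\ x_i)^{\sf T}$. These three polynomials form a basis of the polynomials of degree at most two, and the $x_i$ are distinct. The determinant is therefore nonzero.

In both cases, Fact 1 joins $\sigma\mathbf p^+$ to all nearby points of the slice. The Lipschitz vector field
$$\frac{\partial}{\partial p_0}-\frac{p_0g_1}{p_1g_0}\frac{\partial}{\partial p_1}$$
is horizontal, and its flow carries every nearby point of $\mathcal C$ to a nearby point of the slice. So $\sigma\mathbf p^+$ is joined to all points of a neighborhood in $\mathcal C$. Being joined is an equivalence relation and the ray is connected, which proves the claim. $\square$

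**An expanding loop.** Dividing a horizontal curve by its first coordinate gives a path $\boldsymbol\ell$, and that coordinate solves (9). Lemma 3 for $G^\infty$ thus provides a loop $\boldsymbol\ell_1$ at $\iota(\mathbf p^+)$ whose map for $G^\infty$ sends $1$ to $2$.

For the actual metric, (5) and continuous dependence in (9) give $\Phi_{\boldsymbol\ell_1}(s)/s\to2$. Hence there is $S$ such that $\Phi_{\boldsymbol\ell_1}(s)>s$ for all $s\ge S$.

Let $\boldsymbol\ell_2$ consist of the segment from $\iota(\mathbf p^-)$ to $\iota(\mathbf p^+)$, followed by a loop from Lemma 3 chosen so that $\Phi_{\boldsymbol\ell_2}(A)>S$. Let $\boldsymbol\ell$ traverse $\boldsymbol\ell_2$, then $\boldsymbol\ell_1$, and then $\boldsymbol\ell_2$ backwards. Then
$$\Phi_{\boldsymbol\ell}=\Phi_{\boldsymbol\ell_2}^{-1}\circ\Phi_{\boldsymbol\ell_1}\circ\Phi_{\boldsymbol\ell_2}.$$
By monotonicity, $\Phi_{\boldsymbol\ell}(s)>s$ on $[s_0,\infty)$ for some $s_0\in(0,A)$. Also $\Phi_{\boldsymbol\ell}(s)/s\to2$, because $\Phi_{\boldsymbol\ell_2}(s)/s$ has a positive limit. Consequently,

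$$\kappa:=\inf_{s\ge s_0}\Phi_{\boldsymbol\ell}(s)/s>1.\tag{11}$$

The loop $\boldsymbol\ell$ does not depend on $\eta$ or $\delta$, and its line $\mathcal M(t)$ is not constant. We obtain the following result.

**Theorem 1 (Divergence at every step size).** *Let $L\ge8$ and $\epsilon>0$. Consider PNLMS with $0<\rho\le1/2$, or IPNLMS with $\beta>0$. There is $c_0>0$ with the following property. For every $\eta\in(0,2)$ and $\delta\ge0$, there is a periodic signal with $|u_n|\le1$ and $R\succeq c_0I$ such that:*

1. *for all $\mathbf w^*$ in a nonempty open set, the algorithm started at $\mathbf w_0=\mathbf 0$ satisfies $\liminf_n\|\mathbf v_n\|^{1/n}>1$;*
2. *for every $\mathbf w^*\in\mathbb R^L$, the same holds for all $\mathbf w_0$ in a nonempty open set.*

*Proof:* Use the signal (10) for the loop $\boldsymbol\ell$, and fix $\kappa'\in(1,\kappa)$. Consider

$$\|\mathbf w^*-\mathbf w^\circ\|\le r,\qquad\mathbf v_0=s(\boldsymbol\ell(0)+\mathbf y),\quad s\ge s_0,\quad\mathbf y\perp\boldsymbol\ell(0),\quad\|\mathbf y\|\le r.\tag{12}$$

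Let $s'$ be the coefficient of the orthogonal projection of $\mathbf v_N$ onto $\boldsymbol\ell(0)$. We claim that (12) implies $s'\ge\kappa's$ if $r$ is small and $N$ is large.

Otherwise there are counterexamples with $r\to0$, $N\to\infty$ and $s\to\bar s\in[s_0,\infty]$. Apply Lemma 2 to $\mathbf v_n/s$, using (5) if $\bar s=\infty$. The ratio $s'/s$ tends to $\Phi_{\boldsymbol\ell}(\bar s)/\bar s$, or to $2$ if $\bar s=\infty$. Both limits are at least $\kappa$, a contradiction.

Fix such an $r$, small enough that Lemma 1 applies and the bound (8) is below $1/2$ for large $N$. By (8), $a_N\to0$ uniformly over (12). We can therefore fix $N$ so that (12) implies

$$\mathbf v_N=s'(\boldsymbol\ell(0)+\mathbf y'),\qquad s'\ge\kappa's,\quad\mathbf y'\perp\boldsymbol\ell(0),\quad\|\mathbf y'\|\le r/2.\tag{13}$$

The signal has period $N$, so (13) can be iterated. By (8), the norm changes by at most a bounded factor within a period. Hence $\|\mathbf v_n\|\ge c(\kappa')^{n/N}$.

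Since $-\mathbf w^\circ=A\boldsymbol\ell(0)$ and $A>s_0$, the initial error $-\mathbf w^*$ satisfies (12) for all $\mathbf w^*$ near $\mathbf w^\circ$. This proves part 1.

For part 2, keep $N$ and $r$ fixed. By (5), as $s\to\infty$ the map $\mathbf y\mapsto\mathbf v_N/s$ converges uniformly to a limit that does not depend on $\mathbf w^*$. The limiting trajectories avoid $\mathbf 0$ by (8). For any $\mathbf w^*$ and all sufficiently large $s$, (13) thus holds with $r$ in place of $r/2$ and $(1+\kappa')/2$ in place of $\kappa'$. Iteration completes the proof. $\square$

The output error is unbounded as well, since $\|\boldsymbol\Delta_n\|\le C|e_n|$. On the same signal, NLMS with any fixed metric converges exponentially. This follows from (6), because the inputs of one period span $\mathbb R^L$.

### 4.4. Characterization of the stable metrics

Now let $G$ be any smooth metric on an open convex set $\Omega\subset\mathbb R^L$, and fix $\delta\ge0$. In this subsection, the inputs are arbitrary vectors with $\|\mathbf u_n\|\le1$.

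We call $\mathbf w^*\in\Omega$ *stable* for a step size $\eta$ if the following holds. For every $r>0$ there is $r'>0$ such that $\|\mathbf v_0\|<r'$ implies $\mathbf w_n\in\Omega$ and $\|\mathbf v_n\|<r$ for all $n$ and all inputs.

Define one-forms $\theta_j$ and a three-form $B_{\mathbf w}(\mathbf y)$, quadratic in $\mathbf y\in\mathbb R^L$, by

$$\theta_j:=\sum_i[G(\mathbf w)]_{j,i}\,dw_i,\qquad B_{\mathbf w}(\mathbf y):=\sum_{j,k}y_jy_k\,\theta_j\wedge d\theta_k.$$

Horizontal curves are those along which $\theta:=\sum_jv_j\theta_j$ vanishes. The symmetry of $G$ gives $\sum_jdw_j\wedge\theta_j=0$. Hence $d\theta=\sum_jv_j\,d\theta_j$ and $\theta\wedge d\theta=B_{\mathbf w}(\mathbf v)$.

**Lemma 4 (Local instability).** *If $B_{\mathbf w^*}(\mathbf y)\ne0$ for some $\mathbf y$, then $\mathbf w^*$ is unstable for every $\eta\in(0,2)$.*

*Proof:* Take $\|\mathbf y\|=1$. Choose $r>0$ so that $\Omega$ contains the ball of radius $3r$ about $\mathbf w^*$, and so that $B_{\mathbf w^*+s\mathbf y}(s\mathbf y)\ne0$ for $0<s\le r$. By Fact 1 and connectedness, each $s\mathbf y$ with $0<s<r$ is joined to $r\mathbf y$ by a horizontal curve $\boldsymbol\ell$ in $\{0<\|\mathbf v\|<2r\}$.

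Choose a Lipschitz orthonormal frame of $\boldsymbol\ell(t)^\perp$. Let $\mathbf u_n$ cycle through its vectors, evaluated at $t=n/N$. Then Assumption 2 holds. A cutoff that leaves $G$ unchanged on $\|\mathbf v\|\le2r$ and makes it constant outside a larger ball secures Assumption 1.

By Lemma 2, the run from $\mathbf v_0=s\mathbf y$ follows $\boldsymbol\ell$ uniformly as $N\to\infty$. For large $N$ it is unaffected by the cutoff and ends with $\|\mathbf v_N\|>r/2$. Since $s$ can be arbitrarily small, $\mathbf w^*$ is unstable. $\square$

**Theorem 2 (Stability criterion).** *For $L\ge3$, the following are equivalent.*

(a) *Every $\mathbf w^*\in\Omega$ is stable for some $\eta\in(0,2)$.*

(b) *Every $\mathbf w^*\in\Omega$ is stable for every $\eta\in(0,2)$. Moreover, $\sum_ne_n^2\le C\|\mathbf v_0\|^2$ for all small $\mathbf v_0$, with $C$ independent of the input.*

(c) *There are smooth functions $\lambda>0$ and $\psi$ on $\Omega$ such that $\lambda G=\nabla^2\psi$.*

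*Proof:* Clearly (b) implies (a).

Assume (a). By Lemma 4, $B$ vanishes identically, that is,
$$\theta_j\wedge d\theta_k+\theta_k\wedge d\theta_j=0\quad\text{for all }j,k.$$
The $\theta_j$ form a basis of the one-forms at each point. The case $j=k$ therefore gives $d\theta_j=\alpha_j\wedge\theta_j$, with a unique $\alpha_j=\sum_{m\ne j}\alpha_{jm}\theta_m$. The case $j\ne k$ then reads $(\alpha_j-\alpha_k)\wedge\theta_j\wedge\theta_k=0$. Thus $\alpha_{jm}$ is the same for all $j\ne m$, and a single smooth one-form $\alpha$ satisfies $d\theta_j=\alpha\wedge\theta_j$ for all $j$.

Differentiating gives $d\alpha\wedge\theta_j=0$ for all $j$. Since $L\ge3$, this forces $d\alpha=0$. As $\Omega$ is convex, $\alpha=-d\log\lambda$ for some $\lambda>0$, and then $d(\lambda\theta_j)=0$. So $\lambda G$ is the Jacobian of a vector field. This Jacobian is symmetric, so the field is a gradient. This proves (c).

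Assume (c), and consider the Bregman divergence
$$D(\mathbf w):=\psi(\mathbf w^*)-\psi(\mathbf w)+\nabla\psi(\mathbf w)^{\sf T}\mathbf v.$$
It satisfies $\nabla D=\lambda G\mathbf v$ and $\nabla^2D(\mathbf w^*)=(\lambda G)(\mathbf w^*)$. In particular, $D$ is comparable to $\|\mathbf v\|^2$ near $\mathbf w^*$. There, Taylor's formula and (2) give

$$D(\mathbf w_{n+1})-D(\mathbf w_n)\le-\lambda(\mathbf w_n)\,\eta\Big(1-\frac\eta2-C\|\mathbf v_n\|\Big)\frac{e_n^2}{q_n}.$$

The bracket is positive for small $\|\mathbf v_n\|$. By induction, $D(\mathbf w_n)$ is nonincreasing and $\mathbf v_n$ stays small whenever $\mathbf v_0$ is small enough. Since $q_n$ is bounded, summation gives (b). $\square$

### 4.5. Global stability conditions

Condition (c) holds if each gain depends only on its own tap. For the simplest such rule, the guarantee is global. The proof uses the potential of [14] in the manner of [12, 13].

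**Theorem 3 (Stability with a fixed floor).** *Let $G^{-1}=\operatorname{diag}(|w_i|+f)$ with a constant $f>0$, and put $K:=1+\max\{1,\|\mathbf w^*\|_\infty/f\}$. If $0<\eta<2/K$, then $(\mathbf w_n)$ is bounded for every initial filter and every input. It converges to $\mathbf w^*$ if the input is persistently exciting.*

*Proof:* Put $h(x):=|x|+f$ and $F_i(x):=(x-w_i^*)/h(x)$, so that $|F_i|\le K-1$. The identity

$$h(x)\{F_i(x+t)-F_i(x)\}=t-F_i(x+t)\{h(x+t)-h(x)\}$$

gives $|F_i(x+t)-F_i(x)|\le K|t|/h(x)$. Let $D(\mathbf w):=\sum_i\int_{w_i^*}^{w_i}F_i(x)\,dx$. By (2),

$$D(\mathbf w_{n+1})-D(\mathbf w_n)\le\langle\mathbf v_n,\boldsymbol\Delta_n\rangle_{G_n}+\frac K2\|\boldsymbol\Delta_n\|_{G_n}^2\le-\eta\Big(1-\frac{K\eta}2\Big)\frac{e_n^2}{q_n}.$$

The function $D$ is nonnegative and has bounded sublevel sets. Hence $(\mathbf w_n)$ is bounded and $\sum_ne_n^2/q_n<\infty$.

For bounded inputs, it follows that $e_n\to0$ and $\boldsymbol\Delta_n\to\mathbf 0$. Thus $\mathbf u_{n+k}^{\sf T}\mathbf v_n\to0$ for each fixed $k$, and persistent excitation yields $\mathbf v_n\to\mathbf 0$. $\square$

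The next result shows that, at small step sizes, the usual model of independent Gaussian inputs cannot detect the divergence. We write $\operatorname{cond}$ for the condition number.

**Theorem 4 (Mean-square stability for independent Gaussian inputs).** *Let the $\mathbf u_n$ be i.i.d. $\mathcal N(\mathbf 0,R)$ with $R\succ0$. Suppose that $G$ and $G^{-1}$ are bounded and that $\operatorname{cond}G(\mathbf w)\le\chi$ for all $\mathbf w$. If $0<\eta<2/(\chi\operatorname{cond}R)$, then $E\|\mathbf v_n\|^2\to0$ exponentially from every initial filter.*

*Proof:* Condition on the past. Put $\tilde{\mathbf v}_n=R^{1/2}\mathbf v_n$, $\mathbf z=R^{-1/2}\mathbf u_n$ and $M=R^{1/2}G_n^{-1}R^{1/2}$. Work in an orthonormal eigenbasis of $M$, with eigenvalues $m_i$. Then
$$\tilde{\mathbf v}_{n+1}=\tilde{\mathbf v}_n-\eta M\mathbf z\mathbf z^{\sf T}\tilde{\mathbf v}_n/q_n,\qquad q_n=\mathbf z^{\sf T}M\mathbf z+\delta.$$
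Mixed terms vanish in expectation by sign symmetry, and $\mathbf z^{\sf T}M^2\mathbf z\le m_{\max}q_n$. The conditional expectation therefore satisfies

$$E\|\tilde{\mathbf v}_{n+1}\|^2\le\sum_i\tilde v_{n,i}^2\big\{1-\eta(2m_i-\eta m_{\max})E(z_i^2/q_n)\big\}.$$

Since $\operatorname{cond}M\le\chi\operatorname{cond}R$, and the $m_i$ are bounded above and below, the braces are uniformly less than one. $\square$

## 5. Examples

We apply the results to diagonal metrics. Multiplying $G$ by a positive scalar function multiplies $B$ by its square, so we may take $\theta_j=dw_j/g_j$. If $\mathbf y$ has ones in positions $j\ne k$ and zeros elsewhere, then

$$B_{\mathbf w}(\mathbf y)=\frac{1}{g_jg_k}\,d\log(g_k/g_j)\wedge dw_j\wedge dw_k.$$

By Lemma 4, a system is unstable at every step size as soon as the ratio of two gains has a nonzero derivative with respect to a third tap.

For IPNLMS with $L\ge3$, this happens whenever all taps of $\mathbf w^*$ are nonzero and two of them differ in magnitude. Almost every system is therefore unstable in the sense of Section 4.4.

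For PNLMS, suppose that $\mathbf w^*$ has a unique largest tap, of magnitude greater than $\epsilon$. Suppose also that another tap lies above the floor $\rho\|\mathbf w^*\|_\infty$, that some tap lies below it, and that none lies exactly on it. The ratio of the gains of these two taps depends on the largest tap, so $\mathbf w^*$ is unstable. This is the typical sparse system for which PNLMS was designed. In both algorithms, the cause is that the floor moves with the filter.

Finally, Theorem 4 applies to PNLMS with $\chi=1/\rho$ and to IPNLMS with $\chi=1+1/\beta$. The signals of Theorem 1 satisfy $\operatorname{cond}R\le L/c_0$ for every $\eta$. For each sufficiently small step size, the algorithm thus diverges on the signal itself, while it converges in mean square on independent Gaussian inputs with the same autocorrelation matrix.

## 6. Conclusion

We have shown that no step size guarantees the stability of PNLMS or IPNLMS, even for noise-free data and a persistently exciting delay-line input. Among smooth metrics in dimension at least three, local stability under all input vectors holds precisely for scalar multiples of Hessians, and it then holds throughout $0<\eta<2$. Fixing the floor of the proportionate gains restores a global guarantee.

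These results concern guarantees rather than typical behavior. The divergent signal depends on the step size, and we have not estimated its period, which may be long. We have also not decided whether independent inputs can cause divergence outside the setting of Theorem 4.
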